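\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The exact worst-case amplitude of antithetic feedback\\ for stable positive linear plants at loop gain two and above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antithetic controllers implement integral feedback in living cells, and they can oscillate when the loop gain is high. Wafi, de Oliveira and Sontag recently proved that all trajectories remain bounded when the plant is linear, positive and stable. How large can the oscillations be? Let $K$ be the product of the integral gain, the DC gain of the plant and its mean delay. We prove that every such loop has a compact global attractor, on which the control signal, the plant states and the output are at most $\max\{K,2\}+1/2$ times their equilibrium values. This factor does not depend on the order of the plant or on the speed of sequestration. For every $K\ge2$ it is the best possible one, because long cascades with fast sequestration come arbitrarily close to it. For the second controller species we obtain a bound with optimal leading term as $K\to\infty$. The ultimate bound on the control signal also holds for delayed, nonlinear and time-varying plants, provided that their output dominates that of a positive linear system with finite mean delay, from which $K$ is then computed.
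\end{abstract}

\section{Introduction}

We consider an antithetic integral controller, with species $z_1,z_2\ge0$, in feedback with a positive linear plant having state $x\in\R^n_+$ and output $y$:
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot z_1&=\alpha_1-\alpha_2z_1z_2\\
\dot z_2&=\alpha_3y-\alpha_4z_1z_2
\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}
\dot x&=Ax+bz_1\\
y&=c^\top x.
\end{aligned}
\end{equation}
Here $\alpha_1,\dots,\alpha_4>0$, the matrix $A$ is Metzler and Hurwitz, $b,c\ge0$, and $G:=-c^\top A^{-1}b>0$. Our goal is to find how far above its set point such a loop can keep returning.

The controller is due to Briat, Gupta and Khammash~\cite{BGK} and has been built in bacteria~\cite{Aoki}. Its integral action comes from the fact that a weighted difference of $z_1$ and $z_2$ integrates the tracking error. The only equilibrium of~\eqref{eq:sys} is
\[
y^*=\frac{\alpha_1\alpha_4}{\alpha_2\alpha_3},\qquad z_1^*=\frac{y^*}{G},\qquad z_2^*=\frac{\alpha_3G}{\alpha_4},\qquad x^*=-A^{-1}b\,z_1^*.
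\]
We state our results in terms of the \emph{mean delay} $\tau$ of the plant, the \emph{loop gain} $K$, and the \emph{sequestration speed} $\eta$:
\begin{equation}\label{eq:par}
\tau:=\frac1G\int_0^\infty t\,c^\top e^{At}b\dd t=\frac{c^\top A^{-2}b}{G},\qquad
K:=\frac{\alpha_1\tau}{z_1^*}=\frac{\alpha_2\alpha_3}{\alpha_4}\,G\tau,\qquad
\eta:=\frac{\alpha_4(z_1^*)^2}{\alpha_1}.
\end{equation}
Multiplying $\alpha_2$ and $\alpha_4$ by a common factor rescales $\eta$ and leaves $K$, $z_1^*$, $x^*$ and $y^*$ unchanged.

The equilibrium can be unstable. Its local stability, and the regime of fast sequestration, are studied in~\cite{Olsman,Briat}. For cascades, bounded trajectories have a Poincar\'e--Bendixson property~\cite{MWS}. The work closest to ours is that of Wafi, de Oliveira and Sontag~\cite{WOS}, who proved that every nonnegative solution of~\eqref{eq:sys} is bounded. Their explicit estimates hold for all $t\ge0$, but they depend on the initial state and diverge as sequestration becomes slow. The survey~\cite{Sontag} mentions a nonlinear generalization of that theorem, which we have not been able to consult. More recently, Jongeneel~\cite{Jongeneel} proved global asymptotic stability for $n=1$. Amplitude bounds are known for some biochemical oscillators without integral action~\cite{Jorg}, but we know of no earlier sharp bound for~\eqref{eq:sys} in the oscillatory regime.

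We show that, for every $K\ge2$,
\begin{equation}\label{eq:exact}
\sup\ \limsup_{t\to\infty}\frac{z_1(t)}{z_1^*}
\;=\;\sup\ \limsup_{t\to\infty}\frac{y(t)}{y^*}
\;=\;K+\frac12 ,
\end{equation}
where the suprema are over all systems~\eqref{eq:sys} with loop gain $K$ and all nonnegative initial states. For $K<2$ we prove the upper bound $5/2$ and do not claim that it is optimal. For every $K$, the bounds hold on a compact global attractor, on which $z_1$, $z_2$ and $y$ are also bounded away from zero.

The value $K+1/2$ comes from a pure delay with instantaneous sequestration. There $z_1$ rises with slope $\alpha_1$ for a time $\tau$ before the controller receives any response, and it gains another $z_1^*/2$ while coming to a stop. We must show that no other delay distribution and no finite sequestration speed gives a higher peak. Finite sequestration is the main difficulty, since it adds a lag to the loop. We find that it also limits the \emph{relative} growth rate $\dot z_1/z_1$, and that the second effect outweighs the first.

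Two ingredients come from earlier work. Integrating backward from an extremum is the classical method of Wright and Yorke for scalar delay equations~\cite{Wright,Yorke}. The auxiliary function $W$ that controls $z_2$ is taken from~\cite{WOS}. The extremal role of the pure delay has a counterpart in linear stability theory, due to Bernard and Crauste~\cite{BC}.

Section~\ref{sec:main} states and proves the main results, with two computations deferred to the appendix. Section~\ref{sec:4d} treats the four-dimensional model, Section~\ref{sec:num} evaluates the bounds on an example from~\cite{WOS}, and Section~\ref{sec:concl} describes what remains open.

\section{Main results}\label{sec:main}

Inequalities between vectors are componentwise, and $a_+:=\max\{a,0\}$. Solutions of~\eqref{eq:sys} that start in $\mathcal C:=\R^2_+\times\R^n_+$ exist and stay in $\mathcal C$ for all $t\ge0$ \cite[Lemmas~1 and~2]{WOS}. A set is \emph{invariant} if it is a union of trajectories defined for all $t\in\R$. A \emph{global attractor} is a compact invariant subset of $\mathcal C$ that attracts each bounded subset of $\mathcal C$ uniformly. Throughout,
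\[
B:=\max\{K,2\}+\tfrac12 .
\]

\begin{theorem}\label{thm:main}
There is a function $D$ of $K$ alone, with $0<D(K)\le KB$ for all $K>0$ and $D(K)\le K^2/2+O(K^{5/3})$ as $K\to\infty$, for which the following holds. Every system~\eqref{eq:sys} has a global attractor, and on it, with $R:=1+\eta D(K)$,
\begin{equation}\label{eq:box}
\frac{z_1^*}{R}\le z_1\le Bz_1^*,\qquad
\frac{x^*}{R}\le x\le Bx^*,\qquad
\frac{y^*}{R}\le y\le By^*,\qquad
\frac{z_2^*}{BR}\le z_2\le Rz_2^*.
\end{equation}
In particular, every solution in $\mathcal C$ is bounded, and its upper and lower limits satisfy~\eqref{eq:box}.
\end{theorem}

To see that the upper bounds are sharp, consider the cascade
\begin{equation}\label{eq:cascade}
\dot x_1=\frac n\tau(Gz_1-x_1),\qquad \dot x_i=\frac n\tau(x_{i-1}-x_i)\quad(2\le i\le n),\qquad y=x_n ,
\end{equation}
which has DC gain $G$ and mean delay $\tau$.

\begin{theorem}\label{thm:sharp}
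For every $K\ge2$ and $\varepsilon>0$ there are $n_0$ and $\eta_0$ with the following property. If~\eqref{eq:sys} has loop gain $K$, sequestration speed $\eta\ge\eta_0$, and plant~\eqref{eq:cascade} with $n\ge n_0$, then the solution starting at the origin satisfies
\[
\limsup_{t\to\infty}\frac{z_1}{z_1^*}\ge B-\varepsilon,\qquad
\limsup_{t\to\infty}\frac{y}{y^*}\ge B-\varepsilon,\qquad
\limsup_{t\to\infty}\frac{z_2}{z_2^*}\ge\eta\Bigl(\frac{K^2}{2}-2\Bigr).
\]
\end{theorem}

These two theorems give~\eqref{eq:exact}. Letting $\eta\to\infty$ also shows that any function $D$ for which~\eqref{eq:box} holds satisfies $D(K)\ge K^2/2-2$.

The bound on $z_1$ needs only a one-sided assumption on the plant.

\begin{theorem}\label{thm:robust}
Let $\mu$ be a nonnegative measure on $[0,\infty)$ with mass $G\in(0,\infty)$ and finite mean $\tau=G^{-1}\int s\,\mu(\mathrm ds)$, and define $z_1^*$, $K$ and $B$ from $G$ and $\tau$ as above. Let $y$ be continuous, and let $z_1,z_2\ge0$ solve the two controller equations in~\eqref{eq:sys} on $[0,\infty)$. If
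\begin{equation}\label{eq:dom}
y(t)\ge\int_{[0,t]}z_1(t-s)\,\mu(\mathrm ds)\qquad\text{for all }t\ge0,
\end{equation}
then $\limsup_{t\to\infty}z_1(t)\le Bz_1^*$.
\end{theorem}

Condition~\eqref{eq:dom} allows discrete and distributed delays. Since $e^{At}\ge0$, it also holds with $\mu(\mathrm ds)=c^\top e^{As}b\dd s$ whenever $x(0)\ge0$, $\dot x\ge Ax+bz_1$ and $y\ge c^\top x$. This covers~\eqref{eq:sys}, nonnegative disturbances, and nonlinear or time-varying plants with such a linear minorant.

We first rescale the system and give a short proof of boundedness (Lemmas~\ref{lem:u} and~\ref{lem:bdd}). Proposition~\ref{prop:key} is the key inequality. Lemmas~\ref{lem:peak} and~\ref{lem:w} apply it to compact invariant sets, which yields Theorem~\ref{thm:main}. The other two theorems are proved afterwards.

\subsection{Proof of Theorem~\ref{thm:main}}

Measure time in units of $z_1^*/\alpha_1$, and set
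\[
u:=\frac{z_1}{z_1^*},\qquad w:=\frac{z_2}{\eta z_2^*}=\frac{\alpha_2z_2}{\alpha_4z_1^*},\qquad q:=\frac{y}{y^*},\qquad v:=u-w,\qquad \sigma:=\eta^{-1/2}.
\]
The controller equations become
\begin{equation}\label{eq:norm}
\dot u=1-\eta uw,\qquad \dot w=q-\eta uw,\qquad \dot v=1-q.
\end{equation}
It is convenient to write convolutions as expectations. Let $S\ge0$ be a random variable such that $Sz_1^*/\alpha_1$ has law $\mu/G$, where $\mu(\mathrm ds)=c^\top e^{As}b\dd s$ in the case of~\eqref{eq:sys}. Then $\E S=K$, and~\eqref{eq:dom} reads
\begin{equation}\label{eq:qlow}
q(t)\ge\E\bigl[u(t-S);\,S\le t\bigr].
\end{equation}
Let $\Phi(m):=\frac12\bigl(m+\sqrt{m^2+4\sigma^2}\bigr)$ be the inverse of the increasing map $a\mapsto a-\sigma^2/a$ on $(0,\infty)$. Since $B\ge5/2$,
\begin{equation}\label{eq:PhiB}
\Phi\bigl(B-\tfrac25\sigma^2\bigr)\le\Phi\bigl(B-\sigma^2/B\bigr)=B .
\end{equation}

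\begin{lemma}\label{lem:u}
Let $u,w\ge0$ satisfy \eqref{eq:norm} and \eqref{eq:qlow} on $[0,\infty)$. Then $v$ is bounded above and $u$ is bounded. If $\limsup v\le m$ with $m\in\R$, then $\limsup u\le\Phi(m)$.
\end{lemma}

\begin{proof}
As $\dot u\le1$, we have $u(t-s)\ge u(t)-s$ for $0\le s\le t$, so $q(t)\ge\Prob(S\le t)\,u(t)-K$. For large $t$ this gives $\dot v\le1+K-u/2\le1+K-v/2$, so $v$ is bounded above. If $v\le m'$ from some time on, then $\dot u\le\eta\bigl(\sigma^2-u(u-m')\bigr)$ from that time on, and comparison gives $\limsup u\le\Phi(m')$. Thus $u$ is bounded, and letting $m'\downarrow m$ gives the last claim.
\end{proof}

For system~\eqref{eq:sys} we use, as in~\cite{WOS}, the functions
\[
N:=-\frac{\alpha_1}{z_1^*y^*}\,c^\top A^{-1}x\ge0,\qquad W:=w+N.
\]
In rescaled time $\dot N=u-q$, and therefore
\begin{equation}\label{eq:W}
\dot W=u\,(1-\eta w).
\end{equation}
This recovers the main theorem of~\cite{WOS}.

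\begin{lemma}\label{lem:bdd}
Every solution of~\eqref{eq:sys} in $\mathcal C$ is bounded.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:u}, $z_1$ is bounded. As $A$ is Hurwitz, so are $x$ and $N$. By~\eqref{eq:W}, $\dot W\le0$ whenever $W\ge\sigma^2+\sup N$. Hence $W$ is bounded, and $0\le w\le W$.
\end{proof}

In the next statement, $\varphi$ and $f$ stand for $u$ and $q$ read backward in time from a peak of $v$ of height $m$. Define
\[
\chi(a):=\Bigl(\frac{\sigma^2}{a}-\frac\sigma2\Bigr)_+\qquad(a>0).
\]

\begin{proposition}\label{prop:key}
Let $\varphi:[0,\infty)\to(0,\infty)$ be bounded and continuous, let $m\in\R$, and put $f(s):=\E\varphi(s+S)$ and $F(s):=\int_0^sf$. Suppose that
\begin{enumerate}
\item[(a)] $\varphi(s)+s$ and $e^{s/(2\sigma)}\varphi(s)$ are nondecreasing in $s$;
\item[(b)] $f(0)\le1$;
\item[(c)] $\varphi(s)-\chi(\varphi(s))\ge m-s+F(s)$ for all $s\ge0$.
\end{enumerate}
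Then $m\le B-\frac25\sigma^2$.
\end{proposition}

\begin{proof}
We first reduce to $f(0)=1$. If $f(0)<1$, extend $\varphi$ to $s<0$ by solving $\varphi'=-\min\{1,\varphi/(2\sigma)\}$, and extend $f$ and $F$ by their defining formulas. Property (a) persists. For $s<0$ the slope of $\varphi-\chi(\varphi)$ is $-1$ where $\varphi>2\sigma$, and $-\frac12(\varphi/\sigma+\sigma/\varphi)\le-1$ where $\varphi<2\sigma$. Since also $F(s)\le0$ for $s<0$, property (c) persists. The function $f$ is continuous and tends to $\infty$ as $s\to-\infty$, so there is a largest $s_1<0$ with $f(s_1)=1$. Then $\varphi(s_1+\cdot)$ satisfies the hypotheses, with equality in (b) and with $m$ replaced by $m+\int_{s_1}^0(1-f)\ge m$.

So assume $f(0)=\E\varphi(S)=1$. We may also assume
\begin{equation}\label{eq:mbig}
m>\tfrac52-\tfrac25\sigma^2,
\end{equation}
since otherwise there is nothing to prove. Setting $s=S$ in (c) and taking expectations gives
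\[
m\le K+1-\E\bigl[F(S)+\chi(\varphi(S))\bigr].
\]
It therefore suffices to show that
\begin{equation}\label{eq:goal}
\E\bigl[F(S)+\chi(\varphi(S))\bigr]\ge\tfrac12+\tfrac25\sigma^2 .
\end{equation}
Note that $f$ inherits both monotonicity properties in (a).

\medskip\noindent\textbf{Case 1: $\sigma\le1/2$.}
By (a), $f(r)\ge(1-r)_+$, so $F(s)\ge\frac12-\frac12(1-s)_+^2$. Put $L:=19/10$ and $\theta(s):=\min\{(s-1)_+,L\}$. By~\eqref{eq:mbig}, $m>12/5$. Hence (c) gives $\varphi(s)\ge m-s^2/2\ge L$ for $s\le1$, and $\varphi(s)\ge(L+1-s)_+$ for $s\ge1$. In other words, $\varphi\ge L-\theta$. Since $\E\varphi(S)=1$,
\begin{equation}\label{eq:kappa}
\Prob(S>1)\ge\frac{\E\theta(S)}{L}\ge\frac{L-1}{L}=\frac9{19}.
\end{equation}
We have two further lower bounds on $f$. The first follows from $f(1-2\sigma)\ge2\sigma$ and (a), and the second from the bound on $\varphi$ just obtained:
\begin{align*}
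f(r)&\ge\gamma_1(r):=2\sigma\exp\Bigl(-1-\frac{r-1}{2\sigma}\Bigr)&&\text{for }r\ge1-2\sigma,\\
f(r)&\ge\gamma_2(r):=\E(L+1-r-S)_+&&\text{for }r\ge1.
\end{align*}
Let $d:=\frac12\E(1-S)_+^2$. Integration gives
\begin{gather*}
F(1)\ge\int_0^{1-2\sigma}(1-r)\dd r+\int_{1-2\sigma}^1\gamma_1=\frac12+\Bigl(2-\frac4e\Bigr)\sigma^2\ge\frac12+\frac{\sigma^2}{2},\\
\int_1^{1+L}\gamma_1=\frac4e\bigl(1-e^{-L/(2\sigma)}\bigr)\sigma^2\ge\sigma^2,\qquad
\int_1^{1+L}\gamma_2=\frac12\E(L-S)_+^2\ge L^2d .
\end{gather*}
On $[1,\infty)$ the function $\gamma:=\frac25\gamma_1+\frac35\gamma_2$ is nonincreasing and at most $f$. For $s>1$ it follows that $\int_1^sf\ge\int_1^{1+\theta(s)}\gamma\ge\frac{\theta(s)}L\int_1^{1+L}\gamma$. Thus, for all $s\ge0$,
\[
F(s)\ge\frac12-\frac12(1-s)_+^2+\frac{\sigma^2}{2}\mathbf 1_{\{s>1\}}+\frac{\theta(s)}{L}\Bigl(\frac25\sigma^2+\frac35L^2d\Bigr).
\]
Taking expectations and using~\eqref{eq:kappa},
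\[
\E F(S)\ge\frac12-d+\frac9{19}\Bigl(\frac9{10}\sigma^2+\frac35L^2d\Bigr)
=\frac12+\frac{81}{190}\sigma^2+\frac{13}{500}\,d ,
\]
which implies~\eqref{eq:goal}.

\medskip\noindent\textbf{Case 2: $\sigma\ge1/2$.}
Now (a) gives $f(r)\ge e^{-r}$, so
\[
F(s)\ge1-e^{-s}\ge\min\{s/3,\,9/10\},
\]
by concavity and because $e^{-2.7}<1/10$. Fix $s\ge0$ and write
\[
a:=\varphi(s),\qquad \xi:=\chi(a)-\tfrac25\sigma^2\ge\frac{\sigma^2}{a}-\frac\sigma2-\frac25\sigma^2,\qquad \lambda:=\frac{1+3\sigma^2}{2}.
\]
We claim that
\begin{equation}\label{eq:point}
Q:=F(s)+\xi+\lambda(a-1)\ge\tfrac12 .
\end{equation}
Suppose first that $F(s)\ge s/3$. By (c) and~\eqref{eq:mbig}, $2F(s)\ge s-F(s)\ge\frac52-a+\xi$. Using $a+1/a\ge2$ and $\sigma\ge1/2$, we get
\[
Q\ge\frac34+\frac32\bigl(\xi+\sigma^2(a-1)\bigr)\ge\frac34+\frac32\Bigl(\frac35\sigma^2-\frac\sigma2\Bigr)\ge\frac35 .
\]
Suppose next that $F(s)\ge9/10$. Since $(1+3\sigma)^2\le8\lambda$, we have $\sigma^2/a+\lambda a\ge2\sigma\sqrt\lambda\ge\frac7{10}\sigma(1+3\sigma)$. Hence
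\[
Q\ge\frac9{10}+\frac7{10}\sigma(1+3\sigma)-\lambda-\frac\sigma2-\frac25\sigma^2=\frac{2+\sigma+\sigma^2}{5}\ge\frac{11}{20}.
\]
This proves~\eqref{eq:point}. Set $s=S$ and take expectations. The term $\lambda(a-1)$ has mean zero, and~\eqref{eq:goal} follows.
\end{proof}

Now let $\Omega\subset\mathcal C$ be a nonempty compact invariant set of~\eqref{eq:sys}. Along a trajectory in $\Omega$ we have, in the original time,
\begin{equation}\label{eq:xrep}
x(t)=\int_0^\infty e^{As}b\,z_1(t-s)\dd s.
\end{equation}
In the rescaled variables this gives
\begin{equation}\label{eq:rep}
q(t)=\E\,u(t-S),\qquad N(t)=\E\int_0^Su(t-r)\dd r .
\end{equation}
We will repeatedly use the following consequence of invariance: at a point where a smooth function of the state attains its maximum or minimum over $\Omega$, its time derivative is zero.

\begin{lemma}\label{lem:peak}
On $\Omega$ we have $v\le B-\frac25\sigma^2$ and $0<\sigma^2/\max_\Omega w\le u\le\Phi(\max_\Omega v)\le B$.
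\end{lemma}

\begin{proof}
At a minimum of $u$ we have $uw=\sigma^2$, which gives the lower bound. The relative growth rate $\omega:=\dot u/u=1/u-\eta w$ is therefore a smooth function of the state near $\Omega$. By~\eqref{eq:norm},
\begin{equation}\label{eq:omega}
\dot\omega=\eta(1-q)-\Bigl(\frac1u+\eta u\Bigr)\omega,\qquad\text{where}\quad\frac1u+\eta u\ge\frac2\sigma .
\end{equation}
Evaluating at a maximum of $\omega$ and using $q\ge0$, we find $\omega\le1/(2\sigma)$ on $\Omega$. Since $w=\sigma^2(1/u-\omega)\ge0$, it follows that
\begin{equation}\label{eq:rate}
\dot u\le\min\{1,\,u/(2\sigma)\}\qquad\text{and}\qquad w\ge\chi(u)\qquad\text{on }\Omega.
\end{equation}
Choose a trajectory in $\Omega$ with $v(0)=m:=\max_\Omega v$, so that $q(0)=1$. Put $\varphi(s):=u(-s)$. By~\eqref{eq:rep}, $f(s)=q(-s)$, and integrating $\dot v=1-q$ gives
\[
u(-s)-w(-s)=m-s+F(s).
\]
Together with~\eqref{eq:rate}, this verifies (a)--(c) of Proposition~\ref{prop:key}. Hence $m\le B-\frac25\sigma^2$. At a maximum of $u$ we again have $uw=\sigma^2$, that is, $u=\Phi(v)$. The upper bounds on $u$ now follow from~\eqref{eq:PhiB}.
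\end{proof}

\begin{lemma}\label{lem:w}
There is a function $D$, with the size properties stated in Theorem~\ref{thm:main}, such that $w\le\sigma^2+D(K)$ on $\Omega$.
\end{lemma}

\begin{proof}
Choose a trajectory in $\Omega$ on which $W(0)=\max_\Omega W$. Since $u>0$, equation~\eqref{eq:W} gives $w(0)=\sigma^2$. Thus $w\le W\le\sigma^2+N(0)$ on $\Omega$. By~\eqref{eq:rep} and Lemma~\ref{lem:peak},
\begin{equation}\label{eq:Ncrude}
N(0)\le K\max_\Omega u\le KB.
\end{equation}
Lemma~\ref{lem:N} in the appendix gives a second bound $N(0)\le D_1(K)=K^2/2+O(K^{5/3})$. Take $D(K):=\min\{KB,D_1(K)\}$.
\end{proof}

We now finish the proof of Theorem~\ref{thm:main}. By Lemmas~\ref{lem:peak} and~\ref{lem:w}, on $\Omega$ we have $z_2/z_2^*=\eta w\le R$ and $1/R\le u\le B$. Since $e^{As}b\ge0$, formula~\eqref{eq:xrep} gives the bounds on $x$ and $y$. At a minimum of $w$ we have $\eta w=q/u\ge1/(BR)$. So every compact invariant subset of $\mathcal C$ lies in the box~\eqref{eq:box}.

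By Lemma~\ref{lem:bdd}, the omega-limit set of any solution is nonempty, compact and invariant, so the box attracts every solution. A continuous semiflow on a closed subset of Euclidean space, for which one bounded set attracts every solution, has a global attractor \cite[Theorem~3.4.8]{Hale}. Being compact and invariant, this attractor also lies in~\eqref{eq:box}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We show that $v$ repeatedly follows the solution $p$ of
\begin{equation}\label{eq:dde}
\dot p(t)=1-p(t-K)_+\quad(t>0),\qquad p(t)=0\quad(t\le0).
\end{equation}
By Lemma~\ref{lem:pulse} in the appendix, $p(K+1)=B$, and there is an interval $J=[t_*-K,t_*]$, with $t_*>2K+1$, such that $p<0$ on $J$ and $\min_Jp\le\frac{11}6-\frac12K^2$.

For the plant~\eqref{eq:cascade}, $S$ has the Erlang distribution with mean $K$ and variance $K^2/n$, so $\E|S-K|\le K/\sqrt n$. Assume $\sigma\le1$, and extend the solution starting at the origin by zero to $t<0$. Then $q(t)=\E\,u(t-S)\ge u(t)-K$, so $\dot v\le1+K-v$ and $v\le K+1$. Comparison as in Lemma~\ref{lem:u}, starting from $u(0)=0$, gives $u\le\Phi(K+1)\le K+2$ at all times. Hence $0\le q\le K+2$, and $v$ is Lipschitz on $\R$ with constant $K+1$.

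Whenever $\min\{u,w\}>\sigma\sqrt{K+2}$, both $u$ and $w$ are decreasing. Since they start at zero,
\[
0\le u-v_+=\min\{u,w\}\le\sigma\sqrt{K+2}.
\]
Consequently, for all $t\ge0$,
\begin{equation}\label{eq:delta}
|q(t)-v(t-K)_+|\le\delta:=\sigma\sqrt{K+2}+\frac{K(K+1)}{\sqrt n}.
\end{equation}
Choose $n_0$ and $\eta_0\ge1$ so large that, for $n\ge n_0$ and $\eta\ge\eta_0$,
\[
\delta\,t_*e^{t_*}<\min\Bigl\{\frac\varepsilon2,\ \frac16,\ \min_J|p|\Bigr\}.
\]

Call $t_0\ge0$ a \emph{reset time} if $v(t_0)=0$ and $v\le0$ on $[t_0-K,t_0]$. The time $0$ is one. For any reset time $t_0$, equations \eqref{eq:norm}, \eqref{eq:dde} and \eqref{eq:delta} show that $\Delta(t):=|v(t_0+t)-p(t)|$ satisfies $\Delta(t)\le\delta t+\int_0^t\Delta$. By Gronwall's lemma, $\Delta\le\delta t_*e^{t_*}$ on $[0,t_*]$. In particular $v<0$ on $t_0+J$. After time $t_0+t_*$, and for as long as $v$ stays negative, \eqref{eq:delta} gives $\dot v\ge1-\delta>0$. So $v$ has a first zero after $t_0+t_*$, and this zero is again a reset time.

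There are therefore arbitrarily large reset times. After each one,
\[
u(t_0+K+1)\ge v(t_0+K+1)\ge B-\frac\varepsilon2,\qquad q(t_0+2K+1)\ge B-\frac\varepsilon2-\delta\ge B-\varepsilon,
\]
and $w\ge-v\ge K^2/2-2$ at some point of $t_0+J$. Since $z_2/z_2^*=\eta w$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Here $w$ and $q$ may be unbounded, so we replace the compact invariant set by a limit of backward trajectories. By Lemma~\ref{lem:u}, $u$ is bounded and $m:=\limsup v<\infty$. By the same lemma and~\eqref{eq:PhiB}, it suffices to prove $m\le B-\frac25\sigma^2$. We may assume that $m$ is finite.

There are times $t_j\to\infty$ with $v(t_j)\to m$ and $\dot v(t_j)\to0$: use the mean value theorem if $v$ converges, and local maxima otherwise. Thus $q(t_j)\to1$. Since $\dot v\le1$, there is a constant $C$ with $w(t_j-s)\le C+s$ for $0\le s\le t_j$. By~\eqref{eq:norm}, the functions $s\mapsto u(t_j-s)$ are then uniformly Lipschitz on bounded intervals. Along a subsequence they converge, locally uniformly, to a bounded continuous function $\varphi\ge0$.

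For $t>0$ we have $u>0$, so~\eqref{eq:omega} holds. It gives $\dot\omega\le\eta-2\omega/\sigma$ whenever $\omega\ge0$, and hence $\limsup\omega\le1/(2\sigma)$. Together with $\dot u\le1$, this shows that $\varphi$ satisfies (a). It also shows that $w\ge\sigma^2/u-\sigma/2-o(1)$ as $t\to\infty$. Since $0\le w(t_j-s)\le C+s$, we conclude that $\varphi(s)>0$ and $\liminf_jw(t_j-s)\ge\chi(\varphi(s))$.

By~\eqref{eq:qlow} and Fatou's lemma, $\liminf_jq(t_j-s)\ge f(s)$ for each $s\ge0$. At $s=0$ this gives (b). Passing to the limit in
\[
u(t_j-s)=w(t_j-s)+v(t_j)-s+\int_0^sq(t_j-r)\dd r,
\]
again with Fatou's lemma, gives (c). Proposition~\ref{prop:key} completes the proof. \qed

\section{Explicit bounds in $\R^4$}\label{sec:4d}

The gene expression model considered in~\cite{BGK,WOS} is system~\eqref{eq:sys} with the plant
\begin{equation}\label{eq:4d}
\dot x_1=\beta_1z_1-\beta_2x_1,\qquad \dot x_2=\beta_3x_1-\beta_4x_2,\qquad y=x_2,
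\end{equation}
where all $\beta_i>0$. Here $G=\beta_1\beta_3/(\beta_2\beta_4)$ and $\tau=1/\beta_2+1/\beta_4$. A two-stage plant is far from a pure delay, so it pays to combine Theorem~\ref{thm:main} with a bound that uses the step response $g(t):=\int_0^tc^\top e^{As}b\dd s$. Let $T>0$ be the unique solution of
\[
\alpha_1\int_0^Tg(t)\dd t=y^*.
\]
This is the time at which the plant, started at rest and driven by the ramp $\alpha_1t$, reaches the set point.

\begin{corollary}\label{cor:4d}
Let
\[
M:=\min\Bigl\{Bz_1^*,\ \tfrac12\Bigl(\alpha_1T+\sqrt{\alpha_1^2T^2+4\alpha_1/\alpha_4}\Bigr)\Bigr\}.
\]
On the global attractor of~\eqref{eq:sys} with the plant~\eqref{eq:4d},
\[
z_1\le M,\qquad x_1\le\frac{\beta_1}{\beta_2}M,\qquad x_2\le GM,\qquad z_2\le z_2^*+\alpha_3G\tau M.
\]
\end{corollary}

\begin{proof}
Take a trajectory in the attractor on which $v$ attains its maximum $m$ at time $0$. Then $u(-s)\ge(m-s)_+$, so $1=q(0)\ge\E(m-S)_+$. The function $a\mapsto\E(a-S)_+$ is strictly increasing where it is positive, and it equals $1$ at $a=\alpha_1T/z_1^*$ by the definition of $T$. Hence $m\le\alpha_1T/z_1^*$. Since $(\sigma z_1^*)^2=\alpha_1/\alpha_4$, Lemma~\ref{lem:peak} gives $z_1\le M$. The bounds on $x$ follow from~\eqref{eq:xrep}. The bound on $z_2$ follows from the proof of Lemma~\ref{lem:w}, using the first inequality in~\eqref{eq:Ncrude}.
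\end{proof}

\section{Numerical example}\label{sec:num}

We evaluate the formulas for the oscillating example in~\cite{WOS}, in which $\alpha_2=\alpha_4=30$, $\beta_1=10$, and all other parameters equal $1$. Then $G=10$, $\tau=2$, $y^*=1$, $z_1^*=1/10$, $z_2^*=1/3$ and $K=20$. Also $\int_0^1g=10(3/e-1)>1$, so $T<1$ and $M<1.033$. The resulting upper bounds are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $z_1$ & $x_1,\ x_2$ & $z_2$\\
\hline
Reported in \cite{WOS} & $2.9235$ & $29.2351$ & $58.8036$\\
Theorem~\ref{thm:main}, using $D\le KB$ & $2.05$ & $20.5$ & $41.34$\\
Corollary~\ref{cor:4d} & $1.033$ & $10.33$ & $21$\\
\hline
\end{tabular}
\end{center}
The first row holds for all $t\ge0$ along solutions with sufficiently small initial states. The other two rows bound the upper limits as $t\to\infty$ of all nonnegative solutions.

\section{Conclusions}\label{sec:concl}

For stable positive linear plants with loop gain $K\ge2$, the worst-case recurrent peak of an antithetic loop is exactly $K+1/2$ times the set point. An upper bound on $K$ therefore certifies a long-run limit on expression levels. It requires no knowledge of the order of the plant or of the sequestration speed, and it applies even when the equilibrium is unstable.

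Several questions remain open. We have not determined the optimal factor for $K<2$, or for plants of a fixed order. The upper bound on $z_2$ is sharp only to leading order in $K$, and we make no optimality claim for the lower bounds in~\eqref{eq:box}. Sharp bounds on the transient that precedes the approach to the attractor would also be of interest.

\appendix
\section{Technical results}

\begin{lemma}\label{lem:N}
Put $s_0:=K+K^{2/3}$, $\Lambda:=1+K^{1/3}$, and
\[
D_1(K):=\max\Bigl\{5K,\ \tfrac12s_0^2+s_0\sqrt{2\Lambda(s_0+5B)}+\Lambda(K+4B)\Bigr\},
\]
so that $D_1(K)=K^2/2+O(K^{5/3})$ as $K\to\infty$. If a trajectory in a compact invariant set $\Omega\subset\mathcal C$ has $w(0)=\sigma^2$, then $N(0)\le D_1(K)$.
\end{lemma}

\begin{proof}
If $\sigma^2\ge5B$, Lemma~\ref{lem:peak} gives $v\le-\sigma^2/5$ and $u\le\Phi(-\sigma^2/5)\le5$ on $\Omega$. Then $N(0)\le5K$ by~\eqref{eq:rep}.

Suppose that $\sigma^2<5B$. Let $I(s):=\int_0^su(-r)\dd r$, so that $N(0)=\E I(S)$. Using~\eqref{eq:rep}, Lemma~\ref{lem:peak} and $v(0)\ge-\sigma^2$, we obtain
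\[
\E\bigl[I(S+s)-I(S)\bigr]=\int_0^sq(-r)\dd r=s+v(-s)-v(0)\le s+B+\tfrac35\sigma^2\le s+4B.
\]
The variable $I(S+s)-I(S)$ is nonnegative, and it is at least $I(s)-I(s_0)$ when $S\le s_0$. By Markov's inequality, $\Prob(S\le s_0)\ge1-K/s_0=1/\Lambda$. Therefore
\begin{equation}\label{eq:I}
I(s)-I(s_0)\le\Lambda(s+4B)\qquad\text{for all }s\ge0,
\end{equation}
and so $N(0)\le I(s_0)+\Lambda(K+4B)$.

Let $a:=u(-s_0)\le B$. Because $\dot u\le1$, we have $u(-s_0-r)\ge a-r$ for $r\ge0$, and $u(-s_0+r)\le a+r$ for $0\le r\le s_0$. The first inequality and~\eqref{eq:I} give $a^2/2\le I(s_0+a)-I(s_0)\le\Lambda(s_0+5B)$. The second gives $I(s_0)\le s_0^2/2+s_0a$. Combining these estimates proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pulse}
Let $K\ge2$, and let $p$ solve~\eqref{eq:dde}. Then $p(K+1)=K+\frac12$. Moreover, there is $t_*>2K+1$ such that $p<0$ on $J:=[t_*-K,t_*]$ and $\min_Jp\le\frac{11}6-\frac12K^2$.
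\end{lemma}

\begin{proof}
On $[0,2K]$ we have $p(t)=t-\frac12(t-K)_+^2$. Hence $p(K+1)=K+\frac12$, $p\ge2$ on $[2,K+2]$, and
\[
\int_0^{K+2}(p-1)=\frac{K^2}{2}+K-\frac43 .
\]
Let $t_2:=\sup\{t:\ p\ge2\text{ on }[2,t]\}\ge K+2$. By~\eqref{eq:dde}, $\dot p\le-1$ on $[K+2,t_2+K)$. Thus $t_2$ is finite and $p(t_2)=2$. As $K\ge2$, the function $p$ then reaches the values $1$ and $0$ at times $t_1<\ell\le t_2+K$. On $[t_1,\ell]$ we have $p(t)\ge\ell-t$, and $\ell-t_1\le1$, so $\int_{t_1}^\ell(p-1)\ge-\frac12$. Also $p\ge1$ on $[K+2,t_1]$. Integrating~\eqref{eq:dde},
\[
p(\ell+K)=K-\int_0^\ell(p-1)\le\frac{11}{6}-\frac{K^2}{2}<0 .
\]
By~\eqref{eq:dde}, $p$ is strictly decreasing on $[\ell,t_1+K]$ and nondecreasing on $[t_1+K,\ell+K]$. Hence $p<0$ on $(\ell,\ell+K]$. By continuity, any $t_*>\ell+K$ sufficiently close to $\ell+K$ has the required properties.
\end{proof}

\end{document}
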